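# Differentially Private Average Consensus with Least Dispersed Initial States: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Cancelling masks let a differentially private consensus algorithm approach the accuracy of a trusted center, but they scatter the initial states. This paper determines how much scattering is unavoidable. Suppose that $n$ agents require $\epsilon$-differential privacy under $\mu$-adjacency, and a root-mean-square error within a factor $h\ge 1+\epsilon^2/24$ of the centralized Laplace mechanism. On bounded-degree expanders, the least possible dispersion of the initial states is
$$\Theta\Big(\frac{h\mu}{(h-1)\epsilon}\,\log^* n\Big),$$
where $\log^*$ is the iterated logarithm. On tori of dimension at least four, $\log^*n$ is replaced by $\log\log\log n$. On both families, bounded dispersion suffices for $(\epsilon,\delta)$-differential privacy. The upper bounds use one encrypted message per edge and no distinguished agent. The lower bounds hold for every initialization with a bounded communication radius, including nonlinear and data-dependent ones.

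## 1 Introduction

Average consensus lets a network compute the mean of its data by repeated exchanges between neighbors, and it is a building block of distributed estimation, optimization and control. The first exchange reveals the initial states to any eavesdropper. For differential privacy against an eavesdropper who reads every message, Nozari, Tallapragada and Cortés [2] found that a one-shot perturbation of the data is optimal within their class of algorithms. Its mean-square error is $n$ times that of a trusted center.

Encryption can remove this factor. Ruan, Gao and Wang [3] encrypt every iteration. A cheaper option is to exchange secret masks that cancel in the sum and then iterate in the clear [4]. Gaussian masks give $(\epsilon,\delta)$-differential privacy with nearly centralized accuracy [5, 6, 7]. Their size matters, because a mask stops cancelling when an agent drops out [5, 8]. For pure $\epsilon$-differential privacy, Pathegama et al. [9] show that suitably correlated noise approaches the optimal centralized cost. The size of such noise, when neighbors must generate it, is the subject of this paper.

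Wang, Liu, Guo, Qiao and Wu [1] generate masks by a distributed shuffling mechanism, DiShuf, with secret random edge weights. Their Laplace algorithm is $\epsilon$-differentially private, and its mean-square error is $h^2$ times the centralized one for any $h>1$. They remark that the initial states become more dispersed as $h$ approaches one. In fact, their privacy condition makes the dispersion at least $(2n)^{n-1}h\mu/((h-1)\epsilon)$. This raises a question: *how dispersed must the initial states be, and must the dispersion grow with the network at all?*

We show that it must grow on every bounded-degree network, and we find its exact order on expanders and on tori of dimension at least four. The factor $h\mu/((h-1)\epsilon)$ of [1] is optimal for $h\ge1+\epsilon^2/24$. The correct dependence on $n$ is $\log^*n$ on expanders and $\log\log\log n$ on these tori. To our knowledge, neither bound was previously known.

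Several ingredients are borrowed:

- pairwise masks [4, 5], and the splitting of Laplace noise into Gamma shares [10];
- heavy-tailed noise for pure privacy [11, 12];
- the view of Gaussian mixtures as random conductances [13];
- the conditional local lemma [14], and the counting of sparse connected sets [15].

The iterated logarithm is familiar from distributed symmetry breaking [16]. Here it arises although every agent knows the whole graph. A different cost of pure privacy, in the communication needed for anonymous summation, is proved in [17].

Section 2 formulates the problem and Section 3 introduces the mechanism. Sections 4 and 5 give the upper and lower bounds. Section 6 treats examples, and Section 7 concludes. The main proofs are in the appendices.

**Notation.** The basis vectors are $\mathbf e_i$ and the all-ones vector is $\mathbf 1$. The pseudoinverse of $\mathbf A$ is $\mathbf A^+$, and $\|\cdot\|_0$ counts nonzero entries. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^*x$ is the least $j$ with $\mathrm{tow}(j)\ge x$.

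## 2 Problem Statement

### 2.1 Preliminaries

The network is $\mathrm G=(\mathrm V,\mathrm E)$ with $\mathrm V=\{1,\dots,n\}$ and $n\ge2$. Agent $i$ has neighbor set $\mathrm N_i$ and holds $d_i\in\mathbb R$. The average of the data is $d^*$.

**Assumption 1.** The graph is undirected and connected. Its edges carry positive symmetric weights with $\sum_jw_{ij}<1$ for every $i$.

Let $\mathbf L$ be the weighted Laplacian, and let $\mathbf L_0\succeq\mathbf L$ be the Laplacian with unit weights. The agents iterate
$$\mathbf x(t+1)=\mathbf W\mathbf x(t),\qquad \mathbf W=\mathbf I-\mathbf L. \tag{1}$$
This converges to the mean of $\mathbf x(0)$ at rate $\beta=\|\mathbf W-\mathbf 1\mathbf 1^\top/n\|<1$. An *expander family* has bounded degrees and $\beta$ bounded away from one. The *torus* of dimension $p$ is $\mathbb Z_m^p$, $m\ge3$, with nearest-neighbor edges.

As in [1], arithmetic is over the reals and encrypted messages are treated as unobserved. The eavesdropper sees $\mathbf x(0)$, which determines all later messages.

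**Definition 1.** Data vectors are *$\mu$-adjacent* if they differ in one entry, by at most $\mu$. An initialization is *$\epsilon$-differentially private* if
$$\mathbb P_{\mathbf d}(\mathbf x(0)\in\mathcal M)\le e^\epsilon\,\mathbb P_{\mathbf d'}(\mathbf x(0)\in\mathcal M)$$
for all adjacent $\mathbf d,\mathbf d'$ and all Borel sets $\mathcal M$. Allowing an additive $\delta$ on the right defines $(\epsilon,\delta)$-differential privacy.

**Definition 2.** Let the agents hold independent private random seeds $\omega_i$.

- An initialization is *$r$-local* if each $x_i(0)$ is a measurable function of the data and seeds within distance $r$ of $i$. The function may depend on $i$ and on the whole graph.
- It is *$h$-accurate* if $\mathbb E|\mathbf 1^\top\mathbf x(0)/n-d^*|^2\le 2h^2\mu^2/(n\epsilon)^2$ for all $\mathbf d$.
- Its *dispersion* is $\mathcal D=\max_i(\mathbb E\,x_i(0)^2)^{1/2}$, evaluated at $\mathbf d=0$.

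The centralized Laplace mechanism corresponds to $h=1$, and one-shot Laplace perturbation to $h=\sqrt n$. The algorithms of [1] are $1$-local. Measuring dispersion only at $\mathbf d=0$ strengthens our lower bounds. In our algorithm, the law of $\mathbf x(0)-\mathbf d$ does not depend on $\mathbf d$.

### 2.2 Problem Definition

Much of the factor $(2n)^{n-1}$ can be avoided by standard means. The appropriate baseline uses independent *edge masks*, each added at one endpoint and subtracted at the other.

**Proposition 1 (Standard masks).** Let $h>1$.

- **Gaussian masks** (cf. [5, 6]). Suppose Gaussian noise of variance $\sigma_c^2$ makes the sum $(\epsilon,\delta)$-differentially private. The same privacy is achieved by Gaussian agent noises of variance $h^2\sigma_c^2/n$ together with Gaussian edge masks of variance $\frac{h^2}{h^2-1}\sigma_c^2\max_i[\mathbf L_0^+]_{ii}$.
- **Laplace masks.** Let one agent add Laplace noise of scale $h\mu/\epsilon$, and use Laplace edge masks of scale $\frac{h\mu}{(h-1)\epsilon}\operatorname{diam}\mathrm G$. The result is $h$-accurate and $\epsilon$-differentially private.

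In the first case, diagonalizing $\mathbf L_0$ shows that the inverse noise covariance has diagonal at most $\sigma_c^{-2}$. In the second, a change in one datum is absorbed along a shortest path to the agent who adds the noise.

The quantity $\max_i[\mathbf L_0^+]_{ii}$ is bounded on expanders and on tori of fixed dimension $p\ge4$. Their diameters are of order $\log n$ and $n^{1/p}$, respectively.

**Problem Statement.** Determine the infimum $\mathcal D^*(\mathrm G)$ of the dispersion over all $r$-local, $h$-accurate, $\epsilon$-differentially private initializations. In particular, decide whether it can stay bounded, as it does for $(\epsilon,\delta)$-differential privacy.

## 3 Heavy-Tailed Shuffling Mechanism

DiShuf draws its secret weights from a narrow interval. We spread them over all scales. Let
$$Z=2^\ell\eta,\qquad \eta\sim\mathcal N(0,1),\qquad \mathbb P(\ell=l)=7\cdot8^{-l-1}\quad(l=0,1,\dots),$$
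with $\ell$ and $\eta$ independent. Then $\mathbb EZ^2=7/4$.

**Algorithm 1: Heavy-tailed shuffling.** The input is a scale $\sigma_\eta>0$.

1. For every edge $\{i,j\}$ with $i<j$, agent $i$ draws an independent copy $Z_{ij}$ of $Z$ and sends it to $j$ under encryption. Agent $j$ sets $Z_{ji}=-Z_{ij}$.
2. Every agent $i$ draws one more independent copy $Z_i$.
3. Agent $i$ outputs $\Delta_i=\sigma_\eta\big(\sum_{j\in\mathrm N_i}Z_{ij}+n^{-2}Z_i\big)$.

The terms $n^{-2}Z_i$ do not cancel. They have a negligible effect on accuracy, but the analysis uses them to move a perturbation between distant agents.

Let $f$ be the density of $\boldsymbol\Delta/\sigma_\eta$ on $\mathbb R^n$, and define
$$\Lambda(\mathrm G)=\sup_{\mathbf z}\ \max_{v,w}\ \big|\partial_v\ln f(\mathbf z)-\partial_w\ln f(\mathbf z)\big|.$$
Moving one unit of data between two agents changes the log-likelihood by at most $\Lambda(\mathrm G)/\sigma_\eta$.

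**Theorem 1 (Shuffling).**

i) Every connected graph satisfies $\Lambda(\mathrm G)\le6\sqrt{(2+R_{\rm eff})\log_2n}$, where $R_{\rm eff}\le n-1$ is the largest effective resistance with unit conductances.

ii) Under Assumption 1, $\Lambda(\mathrm G)\le86\lceil(1-\beta)^{-1}\rceil(\log^*n+2)$.

iii) On tori of fixed dimension $p\ge4$, $\Lambda(\mathrm G)=O(\log\log\log n)$.

The proof is in Appendix A. It rests on the fact that a flow of size $I$ through an edge can be hidden by raising the level $\ell$ of that edge by about $\log_2|I|$.

## 4 Average Consensus with $\epsilon$-Differential Privacy: Upper Bound

### 4.1 Algorithm

**Algorithm 2: Consensus with heavy-tailed shuffling.** The inputs are $\sigma_\eta,\sigma_\gamma>0$.

1. Run Algorithm 1.
2. Agent $i$ draws independent Gamma variables $\gamma_i^+,\gamma_i^-$ of shape $1/n$ and scale $\sigma_\gamma$. It sets $x_i(0)=d_i+\Delta_i+\gamma_i^+-\gamma_i^-$.
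3. Iterate (1) in the clear.

This initialization is $1$-local. It does not use the secure, pre-defined agent of [1, Algorithm 3].

### 4.2 Privacy and Accuracy Analysis

**Theorem 2 (Differential Privacy).** Algorithm 2 is $\epsilon$-differentially private under $\mu$-adjacency if
$$\frac1{\sigma_\gamma}+\frac{\Lambda(\mathrm G)}{\sigma_\eta}\le\frac\epsilon\mu .$$

**Theorem 3 (Convergence).** In Algorithm 2, all states converge at rate $\beta$ to an unbiased estimate $x(\infty)$ of $d^*$. Moreover,
$$\mathbb E|x(\infty)-d^*|^2=\frac{2\sigma_\gamma^2}{n^2}+\frac{7\sigma_\eta^2}{4n^5},\qquad
\mathbb E|x_i(0)-d_i|^2=\frac74\big(|\mathrm N_i|+n^{-4}\big)\sigma_\eta^2+\frac{2\sigma_\gamma^2}{n}.$$

Theorem 2 is proved in Appendix B. Theorem 3 follows by adding variances, since the edge terms cancel in the sum and (1) preserves that sum.

Let $\bar\Lambda$ be a bound from Theorem 1, and choose
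$$\sigma_\gamma=\frac{(h+1)\mu}{2\epsilon},\qquad \sigma_\eta=\frac{(h+1)\mu}{(h-1)\epsilon}\,\bar\Lambda. \tag{2}$$
The condition of Theorem 2 then holds. We may take $\bar\Lambda=O(\sqrt{n\log n})$ by Theorem 1(i), so for fixed $h>1$ the algorithm is $h$-accurate for all large $n$.

## 5 Average Consensus with $\epsilon$-Differential Privacy: Lower Bound

### 5.1 Local Initializations

Let $\mathsf V(R)$ be the largest number of agents in a ball of radius $rR$, and put $b=\mathsf V(1)$. Define
$$R_1=2,\qquad R_{j+1}=R_j+2b^4\,\mathsf V(R_j)+3,\qquad Q=\sqrt{\ln(n/h^2)}. \tag{3}$$
Let $k$ be the largest nonnegative integer with $R_{k+2}\le Q$, or zero if there is none.

**Theorem 4 (Dispersion).** Fix $\epsilon,\mu>0$. Consider a sequence of networks with $r$-local, $h$-accurate, $\epsilon$-differentially private initializations. Here $r\ge1$ and $h\ge1$ may vary, subject to $n/h^2\to\infty$. Then
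$$\max\{\mathcal D,\mu\}\ \ge\ (1-o(1))\,\frac{h\mu}{(h-1+\epsilon^2/24)\,\epsilon}\cdot\frac{k}{135\,b^{11}}.$$

The proof, in Appendix C, uses only data in $\{0,\mu\}^n$. It surrounds one agent by $k$ annuli and builds an independent test on each. Every test costs at least $\mu/(135b^{11}\max\{\mathcal D,\mu\})$ of the privacy budget. The published average has already used about $\epsilon/h$ of that budget.

We now estimate $k$. Since $\mathsf V(R)\le b^R$, we have $R_{j+1}+6\le b^{R_j+6}$. Hence $y_j=2(R_j+6)\log_2b$ satisfies $y_{j+1}\le y_j2^{y_j/2}\le2^{y_j}$, and
$$k\ge\log^*(n/h^2)-\log^*b-O(1). \tag{4}$$
With bounded degree and radius, therefore, *any* unbounded improvement over one-shot perturbation forces unbounded dispersion.

On a torus with fixed $p$ and $r$, the bound $\mathsf V(R)\le(2rR+1)^p$ gives $R_{j+1}\le R_j^{C}$ for a constant $C$. Hence
$$k=\Omega\big(\log\log\log(n/h^2)\big). \tag{5}$$

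### 5.2 Optimal Trade-off

**Theorem 5 (Trade-off).** Fix $r\ge1$, $\epsilon,\mu>0$ and $h\ge1+\epsilon^2/24$.

i) On every expander family,
$$\mathcal D^*(\mathrm G)=\Theta\Big(\frac{h\mu}{(h-1)\epsilon}\log^*n\Big).$$
The lower bound holds on every family of bounded degree.

ii) On tori of fixed dimension $p\ge4$,
$$\mathcal D^*(\mathrm G)=\Theta\Big(\frac{h\mu}{(h-1)\epsilon}\log\log\log n\Big).$$

The implied constants depend only on $r$ and the family. The size from which the bounds hold may also depend on $\epsilon$ and $h$.

*Proof.* The upper bounds follow from Theorems 1–3 with (2). For the lower bounds, combine Theorem 4 with (4) or (5), and use $h-1+\epsilon^2/24\le2(h-1)$. The resulting bound tends to infinity, so the maximum in Theorem 4 is eventually $\mathcal D$. ∎

**Remark 1.** Some restriction on $h-1$ is necessary. Staircase noise is strictly more accurate than Laplace noise [18]. If one agent adds it in place of the Gamma shares, a positive privacy budget remains for the masks even at $h=1$.

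## 6 Case Studies

The table lists orders of dispersion for fixed $\epsilon$, $\mu$ and $h>1$.

| Network | Laplace edge masks | Algorithm 2 | Optimal order |
|---|---|---|---|
| Expander | $\log n$ | $\log^*n$ | $\log^*n$ |
| Torus, $p\ge4$ | $n^{1/p}$ | $\log\log\log n$ | $\log\log\log n$ |
| Cycle | $n$ | $\sqrt{n\log n}$ | not determined here |

These comparisons are asymptotic and the constants are not optimized. On expanders of realistic size, Proposition 1 gives a smaller numerical bound than Theorem 1(ii), and Theorem 4 gives no numerical obstruction.

**Communication radius.** On expanders, the least radius that permits bounded dispersion is $\Theta(\log\log^*n)$. For necessity, Theorem 4 and (4) force $b^{11}=\Omega(\log^*n)$, while $b$ is at most exponential in $r$. For sufficiency, the state $\mathbf x(t)$ of Algorithm 2 is itself a $(t+1)$-local initialization with the same privacy guarantee and accuracy. Its dispersion is $O(\beta^t\sigma_\eta)+o(1)$.

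**Exact cancellation.** In [1, Algorithm 3], the masks cancel exactly and one agent supplies all the remaining noise. This design is suboptimal on tori, and also on the cycle, which is the topology simulated in [1].

**Proposition 2.** Fix $\epsilon,\mu,r$. Consider an $\epsilon$-differentially private, $r$-local initialization in which $\mathbf 1^\top(\mathbf x(0)-\mathbf d)$ is a function of the seed of one agent $k^*$ alone. Then $\mathcal D=\Omega(\log\log n)$ on tori of fixed dimension. For $r=1$, $\mathcal D=\Omega(n)$ on cycles.

The proof is in Appendix D.

## 7 Conclusion

Pure differential privacy with nearly centralized accuracy forces locally generated initial states to spread without bound on every bounded-degree network. The optimal rate is $\log^*n$ on expanders and $\log\log\log n$ on tori of dimension at least four. One exchange of heavy-tailed masks attains both. We have not determined the optimal order on tori of dimension at most three, nor treated privacy against curious agents.

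## Appendix A. Proof of Theorem 1

Index the copies of $Z$ by $e\in\mathrm E\cup\mathrm V$. Put $\mathbf a_e=\mathbf e_i-\mathbf e_j$ for an edge $\{i,j\}$ with $i<j$, and $\mathbf a_v=n^{-2}\mathbf e_v$ for an agent. Given the vector of levels $\ell$, the mask $\boldsymbol\Delta/\sigma_\eta$ has a centered Gaussian density $\varphi_\ell$ with covariance
$$\Sigma_\ell=\sum_e4^{\ell_e}\mathbf a_e\mathbf a_e^\top\succeq\mathbf L_0+n^{-4}\mathbf I .$$
These densities and their gradients are uniformly bounded. Thus $f=\sum_\ell\mathbb P(\ell)\varphi_\ell$ is positive and can be differentiated term by term.

Fix $\mathbf z$, and let $\mathbb E_{\mathbf z}$ denote averaging over $\ell$ with weights $\mathbb P(\ell)\varphi_\ell(\mathbf z)/f(\mathbf z)$. Then
$$\psi:=\nabla\ln f(\mathbf z)=-\mathbb E_{\mathbf z}\,\Sigma_\ell^{-1}\mathbf z .$$

A *flow* is a real vector $I=(I_e)$. Its *divergence* is $\sum_eI_e\mathbf a_e$, and its *bit length* is
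$$K(I)=\sum_e\lceil\log_2(1+|I_e|)\rceil .$$
The bit length is subadditive, and $\|I\|_0\le K(I)$.

**Lemma 1.** If $I$ has divergence $\mathbf u\perp\mathbf 1$, then
$$(\mathbf u^\top\psi)^2\le6K(I)\big(\|I\|_0+\mathbf u^\top\mathbf L_0^+\mathbf u\big).$$

*Proof.* Assume $I\ne0$. Put $s_e=\lceil\log_2(1+|I_e|)\rceil$, $K=K(I)$ and $H=\|I\|_0+\mathbf u^\top\mathbf L_0^+\mathbf u$. Since $4^{s_e}-1\ge I_e^2$, Cauchy–Schwarz gives
$$\Sigma_{\ell+s}-\Sigma_\ell\succeq\sum_eI_e^2\mathbf a_e\mathbf a_e^\top\succeq\mathbf u\mathbf u^\top/\|I\|_0 .$$
Also,
$$\mathbf u^\top\Sigma_\ell^{-1}\mathbf u=\sup_{\mathbf y}\,(2\mathbf u^\top\mathbf y-\mathbf y^\top\Sigma_\ell\mathbf y)\le\mathbf u^\top\mathbf L_0^+\mathbf u.$$
The Sherman–Morrison formula now yields
$$\mathbf z^\top\Sigma_{\ell+s}^{-1}\mathbf z\le\mathbf z^\top\Sigma_\ell^{-1}\mathbf z-(\mathbf u^\top\Sigma_\ell^{-1}\mathbf z)^2/H .$$

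By the Cauchy–Binet formula, $\det\Sigma_\ell$ is a multi-affine polynomial in the numbers $4^{\ell_e}$ with nonnegative coefficients. Hence $\det\Sigma_{\ell+s}\le4^K\det\Sigma_\ell$. Since $\mathbb P(\ell+s)=8^{-K}\mathbb P(\ell)$, we obtain
$$\mathbb P(\ell+s)\varphi_{\ell+s}(\mathbf z)\ge16^{-K}\exp\Big(\frac{(\mathbf u^\top\Sigma_\ell^{-1}\mathbf z)^2}{2H}\Big)\mathbb P(\ell)\varphi_\ell(\mathbf z).$$
The left side sums over $\ell$ to at most $f(\mathbf z)$. So the exponential has $\mathbb E_{\mathbf z}$-mean at most $16^K$. Jensen's inequality gives $(\mathbf u^\top\psi)^2\le2HK\ln16\le6HK$. ∎

**Part (i).** Take $I_v=n^2$, $I_w=-n^2$ and all other entries zero. Then $\mathbf u=\mathbf e_v-\mathbf e_w$, $\|I\|_0=2$ and $K(I)\le6\log_2n$. Apply Lemma 1.

For the other parts, consider the random walk with transition matrix $\mathbf W$. Let $\rho(t)$ bound its expected distance from any starting point after $t$ steps, and let
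$$g(t)=\max_w[\mathbf W^t\mathbf L^+\mathbf W^t]_{ww}.$$
Given positive integers $T_0,T_1,\dots$, put $\tau_k=\sum_{j<k}T_j$ and $\psi_k=\mathbf W^{\tau_k}\psi$. In particular, $\psi_0=\psi$.

**Lemma 2.** Suppose that
$$\sum_{j\ge0}2^{-j}(j+1)\rho(T_j)\le A,\qquad\sum_{j\ge0}2^jg(\tau_j)\le A .$$
Then, for all agents $v,w$,
$$|\psi_k(v)-\psi_{k'}(v)|\le10A+3(k+1)2^{-k}\rho(\tau_{k'}-\tau_k)\quad\text{if }k'>k, \tag{6}$$
$$|\psi_k(v)-\psi_k(w)|\le10A+18\quad\text{if }2^k\ge\log_2n. \tag{7}$$

*Proof.* Place a particle of mass $2^k$ at $v$. Each particle of mass $2^{j+1}$ splits into two particles of mass $2^j$, which walk independently for $T_j$ steps. Continue until all masses equal one. Let $\nu_v$ count the final particles at each agent, so that $\mathbb E\,\nu_v^\top\psi=2^k\psi_k(v)$.

Route each particle's mass along a shortest path between the endpoints of its walk. This gives a flow with divergence $\nu_v-2^k\mathbf e_v$. Its expected bit length is at most
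$$\sum_{j<k}2^{k-j}(j+1)\rho(T_j)\le2^kA.$$

For $1\le j\le k$, there are $2^k2^{j-1}$ ordered pairs of final particles whose last common ancestor has mass $2^j$. Given the point where that ancestor splits, the two positions are the endpoints of independent walks of length $\tau_j$. Including the diagonal pairs, we get
$$\mathbb E\,\nu_v^\top\mathbf L^+\nu_v\le2^k\sum_{j=0}^k2^jg(\tau_j)\le2^kA .$$

Do the same from $w$. Join the two constructions by a flow with divergence $2^k(\mathbf e_v-\mathbf e_w)$, and write its bit length as $2^kB$. The combined flow $I$ has divergence $\mathbf u=\nu_v-\nu_w\perp\mathbf 1$, and
$$\mathbb EK(I)\le2^k(2A+B),\qquad \mathbb E\,\mathbf u^\top\mathbf L_0^+\mathbf u\le\mathbb E\,\mathbf u^\top\mathbf L^+\mathbf u\le4\cdot2^kA.$$
Lemma 1 gives $|\mathbf u^\top\psi|\le\sqrt6\,\big(K(I)+\tfrac12\mathbf u^\top\mathbf L_0^+\mathbf u\big)$. Taking expectations,
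$$|\psi_k(v)-\psi_k(w)|\le10A+3B .$$

A shortest path from $v$ to $w$ gives $B=(k+1)2^{-k}\operatorname{dist}(v,w)$. Averaging over $w$ with weights $[\mathbf W^{\tau_{k'}-\tau_k}]_{vw}$ proves (6). Alternatively, the flow $I_v=-I_w=n^22^k$ gives $B\le2^{1-k}(k+1+2\log_2n)$. This is at most $6$ when $2^k\ge\log_2n$, which proves (7). ∎

**Part (ii).** Take $T_j=T=\lceil(1-\beta)^{-1}\rceil$ and $\rho(t)=t$. Then $g(t)\le\beta^{2t}/(1-\beta)\le Te^{-2t/T}$, so $A=4T$ is admissible. Define
$$k_0=0,\qquad k_{j+1}=k_j+\lfloor2^{k_j}/(k_j+1)\rfloor .$$
By (6), each step changes $\psi_{k_j}(v)$ by at most $43T$.

The sequence begins $0,1,2,3,5,10,103$. Once $k_j\ge10$, we have $k_{j+1}/2\ge2^{k_j/2}$. Thus $k_j\ge2\,\mathrm{tow}(j-3)$ for $j\ge3$, and (7) applies after at most $\log^*n+1$ steps. Using these steps at both $v$ and $w$,
$$|\psi(v)-\psi(w)|\le86T(\log^*n+1)+58T\le 86T(\log^*n+2).$$

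**Part (iii).** The density $f$ does not depend on the consensus weights, so we may take them all equal to $1/(4p)$. Then $\rho(t)=\sqrt{pt}$ is admissible. The eigenvalues of $\mathbf L$ are
$$\lambda_\theta=\frac1{2p}\sum_{a=1}^p(1-\cos\theta_a),\qquad\theta\in\frac{2\pi}m\mathbb Z^p\cap(-\pi,\pi]^p,$$
and they satisfy $c_p|\theta|^2\le\lambda_\theta\le1$. Comparing each summand with the integral over its lattice cell gives
$$g(t)=\frac1n\sum_{\theta\ne0}\frac{(1-\lambda_\theta)^{2t}}{\lambda_\theta}
\le C_p\int_{[-2\pi,2\pi]^p}\frac{e^{-c_p't|\theta|^2}}{|\theta|^2}\,d\theta\le\frac{C_p'}{1+t},$$
where the last step uses $p\ge4$.

With $T_j=3^j$, both series in Lemma 2 are bounded in terms of $p$ alone. For $k'=\lfloor1.2k\rfloor+1$, the right side of (6) is also bounded, because $3^{0.6}<2$. After $O(\log\log\log n)$ such steps, $k\ge\log_2\log_2n$ and (7) applies. ∎

## Appendix B. Proof of Theorem 2

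Let $\tilde f$ be the density of $\boldsymbol\Delta$. Then $\mathbf x(0)-\mathbf d$ has density $q(\mathbf z)=\mathbb E\tilde f(\mathbf z-\boldsymbol\gamma^++\boldsymbol\gamma^-)$. It suffices to show that $q(\mathbf z-u\mathbf e_i)\le e^\epsilon q(\mathbf z)$ for $|u|\le\mu$.

Suppose $u\ge0$. By the Gamma–Dirichlet decomposition, $\boldsymbol\gamma^+=X\mathbf p$. Here $X$ is exponential with mean $\sigma_\gamma$, and $\mathbf p$ is an independent random probability vector. The definition of $\Lambda$ gives $|(\mathbf p-\mathbf e_i)^\top\nabla\ln\tilde f|\le\Lambda/\sigma_\eta$ everywhere. Therefore
$$q(\mathbf z-u\mathbf e_i)\le e^{u\Lambda/\sigma_\eta}\,\mathbb E\tilde f\big(\mathbf z-(X+u)\mathbf p+\boldsymbol\gamma^-\big)\le e^{u\Lambda/\sigma_\eta+u/\sigma_\gamma}q(\mathbf z).$$
The last step holds because the density of $X+u$ is at most $e^{u/\sigma_\gamma}$ times that of $X$. For $u<0$, decompose $\boldsymbol\gamma^-$ instead. ∎

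## Appendix C. Proof of Theorem 4

We use two known facts.

**Local lemma** [14]. Consider $N$ events, each determined by a subset of the independent seeds. Suppose each shares seeds with at most $a$ of the others and has probability at most $y(1-y)^a$, where $0<y<1$. Let $\mathcal N$ be the event that none occurs. Then $\mathbb P(\mathcal N)\ge(1-y)^N$. Moreover, any event $E$ that shares seeds with at most $a'$ of them satisfies $\mathbb P(E\mid\mathcal N)\le(1-y)^{-a'}\mathbb P(E)$.

**Connected sets** [19]. In a graph of maximum degree at most $a$, a given vertex lies in at most $(ea)^t$ connected sets of size $t$.

Rescale so that $\mu=1$. Replace $\mathrm G$ by the graph that joins agents at distance at most $r$. In this graph the initialization is $1$-local, and a ball of radius $t$ has at most $\mathsf V(t)\le b^t$ agents. Put
$$s=\max\{\mathcal D,1\},\quad S=\frac{2h^2}{\epsilon^2},\quad M=15b^6s,\quad\lambda=\frac1{9b^5M}=\frac1{135b^{11}s},\quad m_j=\mathsf V(R_j)\ge2 .$$
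We may assume $k\ge1$ and $Q\ge4$. By (3), $b^4\le Q$ and $m_1+\dots+m_{k+1}\le Q$.

**Step 1: Every local initialization is a shuffle plus a residual.** Let $\mathbf x$ be the initial state at $\mathbf d=0$. Put $\bar x_v=\mathbb Ex_v$ and $\Gamma=\sum_vx_v$, so that $\mathbb E\Gamma^2\le S$. Define
$$Y_{uv}=\mathbb E[x_v\mid\omega_1,\dots,\omega_u]-\mathbb E[x_v\mid\omega_1,\dots,\omega_{u-1}].$$
This variable vanishes unless $\operatorname{dist}(u,v)\le1$. It depends only on seeds within distance one of $v$, and $\mathbb EY_{uv}^2\le s^2$.

Set $F_{uv}=Y_{uv}-Y_{vu}$ and $\zeta_v=\sum_wY_{vw}$. Then
$$x_v-\bar x_v=\sum_uF_{uv}+\zeta_v,\qquad F_{uv}=-F_{vu},\qquad\mathbb EF_{uv}^2\le4s^2. \tag{8}$$
The $\zeta_v$ are the martingale differences of $\Gamma$. They are therefore orthogonal, and $\sum_v\mathbb E\zeta_v^2\le S$. Each $\zeta_v$ depends only on seeds within distance two of $v$.

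**Step 2: Near some agent, the sum is almost conserved.** Let $\mathbf x^i$ be the initial state for data $\mathbf e_i$ with the same seeds. It agrees with $\mathbf x$ beyond distance one from $i$. The variable $J_i=\mathbf 1^\top(\mathbf x^i-\mathbf x)-1$ depends only on seeds within distance two of $i$.

By greedy coloring, partition $\mathrm V$ into at most $2b^4$ classes so that, within a class, pairwise distances are at least five and the means $\mathbb EJ_i$ have a common sign. Within a class $C$, the $J_i$ are independent. Their sum is the error of the total at data $\sum_{i\in C}\mathbf e_i$, minus the error of the total at data $0$. Hence
$$\sum_{i\in C}\mathbb EJ_i^2\le\mathbb E\Big(\sum_{i\in C}J_i\Big)^2\le4S .$$

Write $B_j$ for the ball of radius $R_j$ around $i$. Averaging over $i$, we can fix an agent with
$$\mathbb EJ_i^2+\sum_{v\in B_{k+1}}\mathbb E\zeta_v^2\le(8b^4+m_{k+1})S/n\le9QS/n .$$
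Let $\mathcal F$ be the event that $|J_i|+\sum_{v\in B_{k+1}}|\zeta_v|>1/Q$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P(\mathcal F)\le18Q^4S/n=36\,\epsilon^{-2}Q^4e^{-Q^2}. \tag{9}$$

**Step 3: Independent annuli.** For $U\subseteq\mathrm V$, let $\Phi(U)=\sum_{v\in U,\,u\notin U}F_{uv}$ be the flux into $U$. By (8),
$$\Phi(U)=\sum_{v\in U}(x_v-\bar x_v-\zeta_v). \tag{10}$$
For $1\le j\le k$, put $\Phi_j=\Phi(B_j)$ and
$$A_j=\{v:R_j<\operatorname{dist}(i,v)\le R_{j+1}-3\},\qquad
\mathcal N_j=\{|x_v-\bar x_v|\le M\text{ for all }v\in A_j\}.$$
Finally, let $\xi=\mathbb E\Gamma+\sum_{v\notin B_{k+1}}\zeta_v$. By orthogonality, $\mathbb E\xi^2\le S$.

The pair $(\Phi_j,\mathcal N_j)$ uses only seeds at distances from $R_j-1$ to $R_{j+1}-2$ from $i$. The variable $\xi$ uses only seeds at distance at least $R_{k+1}-1$. Thus the $k$ pairs and $\xi$ are mutually independent.

Apply the local lemma to the events $\{|x_v-\bar x_v|>M\}$, $v\in A_j$, with $a=b^2$ and $y=2s^2/M^2$. Its hypothesis follows from Chebyshev's inequality and $(1-y)^{b^3}\ge1/2$. In particular, $\prod_j\mathbb P(\mathcal N_j)\ge2^{-Q}$.

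**Step 4: Given $\mathcal N_j$, a large flux is exponentially unlikely.** Fix $j$ and write $m=m_j$. Call $v$ *heavy* if $|F_{uv}|>M$ for some $u$. This event has probability at most $4bs^2/M^2$, and it uses only seeds within distance two of $v$. Let $U$ be the connected component containing $B_j$ in the subgraph induced by $B_j$ and the heavy agents.

Suppose $|U|>2b^4m$. We can then successively select $m$ agents of $U$, each at distance exactly five from the union of $B_j$ and the agents already selected. Indeed, that union has at most $2m$ elements, so its $4$-neighborhood does not cover the connected set $U$.

The selected agents are heavy. Together with $B_j$, they form a connected set in the graph that joins agents at distance at most five. There are thus at most $(eb^5)^{2m}$ possible selected sets. For each fixed set, the $m$ heaviness events are independent, and their intersection shares seeds with at most $mb^3$ of the events in Step 3. The local lemma gives
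$$\mathbb P(|U|>2b^4m\mid\mathcal N_j)\le\Big(e^2b^{10}\cdot\frac{8bs^2}{M^2}\Big)^m=\Big(\frac{8e^2}{225\,b}\Big)^m\le e^{-2m},$$
since $b\ge2$.

Suppose instead that $|U|\le2b^4m$. Then $U\setminus B_j\subseteq A_j$. Every edge leaving $U$ ends at an agent that is not heavy, so $|\Phi(U)|\le(b-1)M|U|$. On $\mathcal N_j\setminus\mathcal F$, identity (10) yields
$$|\Phi_j|\le bM|U|+1/Q<H:=2b^5Mm+1 .$$
By (9) and $m\le Q$, for large $Q$ we conclude that
$$\mathbb P(|\Phi_j|\ge H\mid\mathcal N_j)\le e^{-2m}+2^Q\,\mathbb P(\mathcal F)\le2e^{-2m}<\tfrac12e^{-m}. \tag{11}$$

**Step 5: Each annulus costs $\lambda$.** Let $\Psi_j(t)=\mathbb P(\Phi_j>t\mid\mathcal N_j)$. By (11), $\Psi_j(-H)\ge1/2$ and $\Psi_j(H)<e^{-m}/2$. Also $\lambda\lceil4H\rceil\le m$. Hence there is a first integer $l$, with $1\le l\le\lceil4H\rceil$, such that $\Psi_j(-H+l/2)<e^{-\lambda l}/2$. The point $t_j=-H+l/2$ satisfies
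$$\Psi_j(t_j)\le e^{-\lambda}\Psi_j(t_j-\tfrac12),\qquad\Psi_j(t_j-\tfrac12)\ge\tfrac12e^{-m_j}.$$
Consequently,
$$\Pi:=\prod_{j\le k}\mathbb P(\mathcal N_j)\Psi_j(t_j-\tfrac12)\ge e^{-3Q}.$$

For $t\in\mathbb R$, let $\mathcal M_t$ consist of the vectors $\mathbf z$ such that $\mathbf 1^\top\mathbf z>t$ and, for every $j\le k$,
$$|z_v-\bar x_v|\le M\ \ (v\in A_j),\qquad\sum_{v\in B_j}(z_v-\bar x_v)>t_j+\tfrac14 .$$
The vectors $\mathbf x$ and $\mathbf x^i$ agree on every annulus. Outside $\mathcal F$, the centered sum over $B_j$ is within $1/Q$ of $\Phi_j$ for $\mathbf x$, and within $1/Q$ of $\Phi_j+1$ for $\mathbf x^i$. Likewise, the totals are within $1/Q$ of $\xi$ and $\xi+1$. By independence,
$$\mathbb P(\mathbf x^i\in\mathcal M_t)\ge\Pi\,\mathbb P(\xi>t-1+1/Q)-\mathbb P(\mathcal F),$$
$$\mathbb P(\mathbf x\in\mathcal M_t)\le e^{-k\lambda}\,\Pi\,\mathbb P(\xi>t-1/Q)+\mathbb P(\mathcal F).$$

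By (9), $\mathbb P(\mathcal F)/\Pi\to0$. Differential privacy therefore gives, uniformly in $t$,
$$\mathbb P(\xi>t-1+1/Q)\le e^{\epsilon-k\lambda}\,\mathbb P(\xi>t-1/Q)+o(1). \tag{12}$$
Estimate (11) is two-sided. The same argument with lower tails, and with the roles of $\mathbf x$ and $\mathbf x^i$ exchanged, gives
$$\mathbb P(\xi<t-1/Q)\le e^{\epsilon-k\lambda}\,\mathbb P(\xi<t-1+1/Q)+o(1). \tag{13}$$

**Step 6: The budget used by the average.** It remains to show that
$$k\lambda\le(1+o(1))\,\epsilon\,(h-1+\epsilon^2/24)/h. \tag{14}$$
Letting $t\to-\infty$ in (12) gives $k\lambda\le\epsilon+o(1)$. This proves (14) along any subsequence on which $h\to\infty$.

Along any subsequence with bounded $h$, pass to a further subsequence on which $h$ converges, $k\lambda\to\lambda_*\le\epsilon$, and $\xi$ converges in law. Keep the symbols $h,S,\xi$ for the limits, so that $\mathbb E\xi^2\le S$. With $\theta=e^{\lambda_*-\epsilon}$, inequalities (12) and (13) give, for almost every $t$,
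$$\mathbb P(\xi>t)\ge\theta\,\mathbb P(\xi>t-1),\qquad\mathbb P(\xi<t-1)\ge\theta\,\mathbb P(\xi<t).$$
In particular, $\theta<1$.

These inequalities force $\mathbb E\xi^2$ to be at least the variance of the geometric mechanism (cf. [20]). To see this, for $u\in(0,1)$ put $P_u^+=\mathbb P(\xi>u)$ and $P_u^-=\mathbb P(\xi<u-1)$. For almost every $u$, both $P_u^++\theta P_u^-$ and $P_u^-+\theta P_u^+$ are at least $\theta$. Integrating the two tails,
$$\begin{aligned}
\mathbb E\xi^2&\ge\int_0^1\sum_{l\ge0}2\theta^l\big[(l+u)P_u^++(l+1-u)P_u^-\big]\,du\\
&=\frac2{(1-\theta)^2}\int_0^1\big[u(P_u^++\theta P_u^-)+(1-u)(P_u^-+\theta P_u^+)\big]\,du\ \ge\ \frac{2\theta}{(1-\theta)^2}.
\end{aligned}$$
The last expression equals $1/\big(2\sinh^2((\epsilon-\lambda_*)/2)\big)$. Since $S=2h^2/\epsilon^2$,
$$\epsilon-\lambda_*\ge2\operatorname{arsinh}\frac\epsilon{2h}\ge\frac\epsilon h-\frac{\epsilon^3}{24h^3}.$$
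As $h\ge1$, this proves (14). Substituting $\lambda=1/(135b^{11}s)$ completes the proof. ∎

## Appendix D. Proof of Proposition 2

Use the notation of Appendix C. The hypothesis gives $J_i=0$ for every $i$, and $\zeta_v=0$ for $v\ne k^*$. Choose $i$ as far as possible from $k^*$.

On a torus, let $k$ be the largest integer with $k^*\notin B_{k+1}$. Since $R_{j+1}\le R_j^C$, we have $k=\Omega(\log\log n)$. The event $\mathcal F$ now has probability zero, so Steps 3–5 apply without error terms and without the restriction $R_{k+2}\le Q$. Omitting the condition on $\mathbf 1^\top\mathbf z$ from the test gives $k\lambda\le\epsilon$, which is the first claim.

On a cycle with $r=1$, take the balls of radii $4,8,\dots,4k$ around $i$, where $k$ is maximal subject to $4k+2<\lfloor n/2\rfloor$. Their fluxes $\Phi_j$ are independent. Each is a sum of two terms $F_{uv}$, so $\mathbb E\Phi_j^2\le16s^2$.

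By Chebyshev's inequality, $\mathbb P(\Phi_j>t)$ falls from at least $3/4$ to at most $1/4$ within $\lceil16s\rceil\le17s$ unit steps. Some $t_j$ therefore satisfies $\mathbb P(\Phi_j>t_j-1)>0$ and
$$\mathbb P(\Phi_j>t_j)\le3^{-1/(17s)}\,\mathbb P(\Phi_j>t_j-1).$$
The centered ball sums equal $\Phi_j$ at data $0$ and $\Phi_j+1$ at data $\mathbf e_i$. Testing whether all of them exceed their thresholds gives $k\ln3/(17s)\le\epsilon$. Hence $\mathcal D=\Omega(n)$. ∎
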